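# How Often Must the Best Item Win? Phase Transitions in Low-Rank Preference Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\epsilon,\delta)$-PAC identification of the best of $n$ items from subsetwise winner feedback, when the utility noise has rank $r$ and an unknown, possibly non-Gaussian law. Ghoshal and Saha (2022) showed that a block structure reduces the coefficient of $\epsilon^{-2}$ from $n$ to about $r$. We remove the block structure and show that this coefficient is governed by the probability $\theta$ with which the best item is guaranteed to win a triple. The coefficient is polynomial in $r$ at $\theta=1/3$, and it is $2^{\Theta(r)}$ for $1/4<\theta<1/3$. At $\theta=1/4$ it is superexponential but at most $2^{\mathrm{poly}(r)}$. For $0<\theta<1/4$ it is $2^{2^{\Theta(r)}}$. With no guarantee, rank two is already as hard as independent noise, for every subset size. When the best item wins every subset $S$ with probability at least $1/|S|$, larger subsets reduce the coefficient to the optimal $\Theta(r)$.

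## 1 Introduction

We consider a learner who repeatedly offers a subset of at most $k$ items, observes the winner, and must return an item whose score is within $\epsilon$ of the best. Under independent utility noise this takes order $n\epsilon^{-2}\ln(1/\delta)$ plays in the worst case, whatever $k$ is (Saha and Gopalan, 2019).

Ghoshal and Saha (2022) asked whether low-rank noise helps. They answered positively for the *Block-Rank* model, in which the items form $r$ independent blocks with identical noise inside each block. Their algorithm rests on the fact that the best item wins every triple with probability at least $1/3$. For general low rank they gave an example in which the best item is not the most frequent winner, and offered no algorithm.

The Block-Rank model thus makes two restrictions at once: the noise comes in blocks, and the best item wins often. We separate them and ask:

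*How often must the best item win for low rank alone to speed up learning?*

Suppose that duels respect the scores and that the best item wins each triple with probability at least $\theta$. Call the optimal coefficient of $\epsilon^{-2}\ln(1/\delta)$, as $\epsilon\to0$, the *effective number of arms*. Our contributions are:

(1) For $\theta=0$, the effective number of arms is $\Theta(n)$ already at rank two, for every $k$ (Thm. 1, Sec. 4).

(2) For every $\theta>0$, we give an algorithm that uses pairs and triples and whose leading term is bounded independently of $n$. Its $\epsilon$-free preprocessing cost is nearly linear in $n$ (Thm. 2, Sec. 5.1).

(3) We prove lower bounds that separate five regimes (Thm. 5, Sec. 5.2). For $k=3$ they are as follows, with each entry capped at $n$.

| Guaranteed share | Effective number of arms |
|---|---|
| $\theta=1/3$ | between $\Omega(r)$ and $O(r^2)$ |
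| $1/4<\theta<1/3$ | $2^{\Theta(r)}$ |
| $\theta=1/4$ | between $2^{\Omega(r^{1.26})}$ and $2^{O(r^3\log r)}$ |
| $0<\theta<1/4$ | $2^{2^{\Theta(r)}}$ |
| $\theta=0$ | $\Theta(n)$ |

(4) If the best item wins every playable $S$ with probability at least $1/|S|$, the effective number of arms is $O(r\log r)$ for $k$ of order $\log r$. It is $\Theta(r)$ for $k\ge r+2$ (Thm. 6, Sec. 6). This extends the Block-Rank rate to all such rank-$r$ models.

**Related Works.** Saha and Gopalan (2019, 2020) treat independent noise. Agarwal et al. (2020) study choice models in which one item is the most frequent winner of every subset, without a rank constraint. Cherapanamjeri et al. (2025) learn correlated Gaussian models from triples. Saad et al. (2023) adapt to an unknown covariance, but observe numerical rewards. We know of no earlier bound for winner feedback that exploits the rank of an arbitrary noise law.

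Our thresholds have a geometric ancestor. If utilities are $\langle v_i,g\rangle$ for a standard Gaussian $g$, then $i$ wins a triple with probability $(\pi-\phi)/2\pi$, where $\phi$ is the angle of the triangle at $v_i$. The shares $1/3$, $1/4$ and $0$ therefore correspond to $60^\circ$, $90^\circ$ and $180^\circ$. Point sets with bounded angles were studied by Erdős and Szekeres (1960), Danzer and Grünbaum (1962), and Erdős and Füredi (1983). In the two open ranges of $\theta$ we adapt the packing, colouring and multiscale arguments of this literature, using Haussler's (1995) packing theorem in place of volume.

At $\theta=1/3$ and $\theta=1/4$ we use Forster's (2002) sign-rank method. Sherstov (2008) used it to bound the number of nearly uncorrelated halfspaces, and Alon et al. (2017) applied it to biased sign matrices. We need a higher-moment version for min-wise independent orders, a notion due to Broder et al. (2000).

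## 2 Preliminaries

**Notations.** Throughout, $n\ge3$, $r\ge2$ and $d=r+1$. Asymptotic constants may depend on $\theta$, but on nothing else.

### 2.1 Low-Rank Choice Models with a Guaranteed Share

The utility vector is $X=\mu+\zeta$, where $\mu\in\mathbb R^n$ is the vector of scores. The noise $\zeta$ has mean zero and a covariance matrix of rank at most $r$. Hence $\zeta=VZ$ almost surely for a fixed matrix $V$ and a random $Z\in\mathbb R^r$. In particular, every $X_i$ is a linear function of $(1,Z)\in\mathbb R^d$.

The winner of $S$ is its item of largest utility, with ties broken uniformly. We write $\Pr(i|S)$ for the probability that $i\in S$ wins. We assume $\Pr(X_i=X_j)\in\{0,1\}$ for all $i,j$, which is automatic if $Z$ has a density. Items with $X_i=X_j$ almost surely are called *copies*.

**Duel condition.** To link the feedback to the scores, we assume that for a known $c\in(0,1/5]$ and all distinct $i,j$,

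$$\mu_i\ge\mu_j\quad\Longrightarrow\quad \Pr(i|\{i,j\})\ge \tfrac12+c\min\{\mu_i-\mu_j,1\}.\tag{D}$$

**$\theta$-Share model $\mathcal L(r,\theta)$.** For $\theta\in[0,1/3]$, this class consists of the instances above in which some item of maximum score wins every triple containing it with probability at least $\theta$. We call such an item a *leader*.

**Fair-Share model $\mathcal F(r,k)$.** Here a leader must win every $S$ containing it, with $|S|\le k$, with probability at least $1/|S|$. Thus $\mathcal F(r,3)=\mathcal L(r,1/3)$.

**Examples.** A Block-Rank instance with a unique best item and i.i.d. block noises having a density lies in every $\mathcal F(r,k)$, for a suitable $c$. Indeed, the best item wins whenever its block has the largest noise among the blocks present.

Every Gaussian instance with variances at most one satisfies (D) with $c=1/6$. If item 1 is the unique best item and the differences $X_1-X_j$ have nonnegative covariances, its share is at least $1/4$. The counterexample in Lemma 1 of Ghoshal and Saha lies in $\mathcal L(2,1/8)$.

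## 3 Problem Setting

In each round the learner plays a set of at most $k$ items and sees its winner under a fresh draw of $X$. The learner knows the model class, including $r$ and $c$, but not $\mu$, $V$ or the law of $Z$.

### 3.1 Correctness and Sample Complexity

Fix $\epsilon\in(0,1/2]$ and $\delta\in(0,1/8]$. Item $i$ is *$\epsilon$-optimal* if $\mu_i>\max_j\mu_j-\epsilon$. An algorithm is *$(\epsilon,\delta)$-PAC* for a class if, on every instance of the class, it stops almost surely and returns an $\epsilon$-optimal item with probability at least $1-\delta$. Its sample complexity is its expected number of plays. Put

$$H=(c\epsilon)^{-2}\ln(1/\delta).$$

If $T^*$ is the minimax sample complexity, the *effective number of arms* is $\limsup_{\epsilon\to0}T^*/H$.

Under (D), a knockout tournament in the style of Falahatgar et al. (2017) solves the problem on $m$ items with $O(mH)$ duels (Appendix B.4). The issue is how far the rank allows us to improve on $O(nH)$.

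## 4 Impossibility Result: General Low-Rank Choice Models

The example of Ghoshal and Saha misleads a learner who ranks items by their wins in the full set, but it can be solved by duels. The following obstruction applies to every learner.

**Theorem 1 (Rank two gives no speed-up).** *For every $k$, and all $\epsilon$ sufficiently small in terms of $n$, any $(\epsilon,\delta)$-PAC algorithm for $\mathcal L(2,0)$ has sample complexity $\Omega(nH)$ on some instance.*

*Proof sketch.* Two dimensions suffice to realize all the orders

$$n\succ n-1\succ\dots\succ t+1\succ1\succ2\succ\dots\succ t .$$

Moving mass $O(c\epsilon)$ from order $a$ to order $a-1$ lets item $a$ become the best. This changes the winner of $S$ only if $a=\max S$. So each play is informative about just one candidate, however large the set is. See Appendix A. ∎

## 5 $\theta$-Share Choice Model

### 5.1 Algorithm: Sample Complexity Bound

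**Main ideas.** Following Ghoshal and Saha, we first discard items at a cost that does not depend on $\epsilon$. An item that wins too rarely cannot be a leader. We show that any sufficiently large pool contains either such an item or many copies of one item. The rank constraint also lets us certify that items are exact copies from estimates of fixed precision.

> **Algorithm 1: Share-Test**
>
> **Input:** subset size $k$, shares $\theta_2=1/2,\theta_3,\dots,\theta_k$, integers $u\le M$, tolerance $\eta$, and $\epsilon,\delta,c$.
>
> Set $A=[n]$. While $|A|\ge M$:
>
> 1. Choose a pool $B\subseteq A$ of $M$ items. Play each $S\subseteq B$ with $2\le|S|\le k$ exactly $\lceil 2\eta^{-2}\ln(4nkM^k/\delta)\rceil$ times. Let $\hat p(i|S)$ be the win frequencies.
> 2. If $\hat p(i|S)<\theta_{|S|}-\eta/2$ for some $i\in S$, delete one such $i$ from $A$.
> 3. Otherwise, find $Q\subseteq B$ of size $u$ with $\hat p(i|S)\ge1/|S|-\eta/2$ for all played $S\subseteq Q$ and all $i\in S$. Delete one item of $Q$ from $A$. If there is no such $Q$, delete any item.
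>
> **Output:** the winner of a knockout tournament on $A$.

**Theorem 2 (Correctness and sample complexity).** *Let $0<\theta\le1/3$. With $k=3$ and suitable parameters, Algorithm 1 is $(\epsilon,\delta)$-PAC for $\mathcal L(r,\theta)$ and uses*

$$O\big(\min\{n,M\}\,H\big)+(rM)^{O(1)}\,n\ln(n/\delta)$$

*plays, where*

$$M=\begin{cases}O(r^2),&\theta=1/3,\\ 2^{O(r)},&1/4<\theta<1/3,\\ 2^{O(r^3\log r)},&\theta=1/4,\\ 2^{2^{O(r)}},&0<\theta<1/4.\end{cases}$$

The theorem rests on two structural lemmas, which hold for any rank-$r$ instance and any scores. Call a set $B$ of items

- *$(k,\eta)$-uniform* if $\Pr(i|S)\ge1/|S|-\eta$ for all $i\in S\subseteq B$ with $|S|\le k$;
- *$(\theta,\eta)$-balanced* if $\Pr(i|\{i,j\})\ge1/2-\eta$ and $\Pr(i|\{i,j,l\})\ge\theta-\eta$ for all distinct $i,j,l\in B$.

**Lemma 3 (Low rank cannot imitate independence).** *For even $q\ge2$, put*

$$u_q=\lceil100\,q\,d^{1+2/q}\rceil+1,\qquad \eta_q=\frac{7^{-q}}{3q\,d^{1+q/2}}.$$

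*Every $(q+1,\eta_q)$-uniform set of $u_q$ items consists of copies of a single item.*

**Lemma 4 (Size of balanced sets).** *Let $B$ be $(\theta,\eta)$-balanced and contain no two copies.*

*(a) If $1/4<\theta<1/3$ and $\eta\le(4\theta-1)/12$, then $|B|\le2^{O(r)}$.*

*(b) If $\theta=1/4$ and $\eta\le1/(32d^2)$, then $|B|\le2^{O(r^3\log r)}$.*

*(c) If $0<\theta<1/4$ and $\eta\le\theta/4$, then $|B|\le2^{2^{O(r)}}$.*

*Proof sketch of Thm. 2.* Step 2 never deletes a leader. If Step 2 does not apply, the pool is balanced, and the lemmas force it to contain many copies. Step 3 therefore finds a set $Q$. By Lemma 3, any set it finds consists of copies, so deleting one member is harmless. Appendix B gives the full proofs. ∎

### 5.2 Lower Bound

**Theorem 5 (Performance limit).** *Fix $0<\theta<1/3$ and let $r$ be sufficiently large. For all $\epsilon$ sufficiently small in terms of $r$ and $\theta$, any $(\epsilon,\delta)$-PAC algorithm for $\mathcal L(r,\theta)$ has sample complexity $\Omega(\min\{n,M'\}H)$ on some instance, where*

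$$M'=\begin{cases}2^{\Omega(r)},&1/4<\theta<1/3,\ \text{any }k,\\ 2^{\Omega(r^{\log_34})},&\theta=1/4,\ k=3,\\ 2^{2^{\Omega(r)}},&0<\theta<1/4,\ \text{any }k.\end{cases}$$

*Proof sketch.* We build many items that all have share at least $\theta$, and then hide a small advantage in one of them. Nearly orthogonal Gaussians give the first case. Below $1/4$, a lexicographic construction turns $L$ nearly uncorrelated signs into $2^L$ items without raising the rank. At $1/4$ it needs exactly uncorrelated signs, and non-Gaussian noise provides more than $r$ of those. See Appendix C. ∎

**Remark 1.** For Gaussian noise and equal scores, the Danzer–Grünbaum theorem allows at most $2^r$ items, no two of them copies, that all have share $1/4$. Our construction shows that this bound fails for general noise.

**Remark 2.** The triple test of Ghoshal and Saha uses the threshold $0.26$. Without blocks, Appendix C shows that exponentially many items can pass any fixed threshold below $1/3$. Lemma 3 shows that a threshold within order $r^{-2}$ of $1/3$, together with a test on pairs, brings this down to $O(r^2)$.

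## 6 Fair-Share Choice Model: Larger Subsets

**Theorem 6.** *For every even $q$ with $2\le q<k$, Algorithm 1 with suitable parameters is $(\epsilon,\delta)$-PAC for $\mathcal F(r,k)$ and uses*

$$O\big(q\,r^{1+2/q}H\big)+(qr)^{O(q)}\,n\ln(n/\delta)$$

*plays. If $k\ge r+2$, it can instead be run with $O(rH)+r^{O(r)}n\ln(n/\delta)$ plays.*

*Conversely, for every $k\ge3$ and all $\epsilon$ sufficiently small in terms of $r$, any $(\epsilon,\delta)$-PAC algorithm for $\mathcal F(r,k)$ has sample complexity $\Omega(\min\{n,r\}H)$ on some instance.*

**Remark 3.** Taking $q=2\lceil\ln d\rceil$ gives the leading term $O(r\log r\cdot H)$ with subsets of logarithmic size.

*Proof sketch.* The first bound follows from Lemma 3. For the second, $r+2$ uniform items would force $r+1$ affine functions on $\mathbb R^r$ to realize every sign pattern, which is impossible. See Appendix D. ∎

## 7 Conclusion and Future Work

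Low rank alone does not speed up best-item identification. Any positive guaranteed share bounds the leading term independently of $n$, and the dependence on the rank changes at the shares $1/4$ and $1/3$.

**Future Works.** We have not determined the exponents at the two critical values. For triples, the power of $r$ at $\theta=1/3$ lies between $1$ and $2$. At $\theta=1/4$, the power of $r$ in the exponent lies between $\log_34$ and $3$. We have also not optimized the preprocessing cost, which matters at moderate $\epsilon$.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Change of measure

Write $\nu^S$ for the law of the winner of $S$ in instance $\nu$, and $N_S$ for the number of plays of $S$. We use Lemma 1 of Kaufmann et al. (2016). Suppose $\nu_0^S$ and $\nu_a^S$ have equal supports for all playable $S$, and the algorithm stops almost surely. Then every event $E$ determined at stopping satisfies

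$$\sum_S\mathbb E_{\nu_0}[N_S]\,\mathrm{KL}(\nu_0^S\|\nu_a^S)\ge \mathrm{kl}\big(\Pr\nolimits_{\nu_0}(E),\Pr\nolimits_{\nu_a}(E)\big),$$

where $\mathrm{kl}$ is binary relative entropy.

**Lemma 7.** *Let $\nu_0$ and $(\nu_a)_{a\in I}$ belong to a class and satisfy this support condition. Suppose $a$ is the only $\epsilon$-optimal item of $\nu_a$, and $\sum_{a\in I}\mathrm{KL}(\nu_0^S\|\nu_a^S)\le K$ for every playable $S$. Then any $(\epsilon,\delta)$-PAC algorithm for the class has sample complexity at least $(|I|-1)\ln(1/\delta)/(6K)$ on $\nu_0$.*

*Proof.* For all but at most one $a$, the event that the output is $a$ has probability at most $1/2$ under $\nu_0$. It has probability at least $1-\delta$ under $\nu_a$. For each such $a$, the right side above is at least

$$\mathrm{kl}(1/2,1-\delta)\ge\tfrac12\ln\tfrac1{4\delta}\ge\tfrac16\ln\tfrac1\delta.$$

Sum over these $a$. ∎

We also use the bound $\mathrm{KL}(p\|p')\le\sum_i(p_i-p_i')^2/p_i'$.

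### A.2 From profiles to instances

A *profile* on $m\le n$ items is a finitely supported random vector $x\in\mathbb R^m$ whose coordinates are always distinct. Its *dimension* is that of the span of its support. It is *symmetric* if $x$ and $-x$ have the same law. In that case $\mathbb Ex=0$ and all duels are even.

Given scores $\mu$, set $X=\mu+x-\mathbb Ex$. The noise has rank at most the dimension of $x$. In every construction below, the support of $x$ does not depend on $\epsilon$, while $\mu\to0$ and $\mathbb Ex\to0$ as $\epsilon\to0$. Hence, for small $\epsilon$, the vectors $X$ and $x$ always order the items identically.

To reach $n$ items, put $X_j=X_1-jR$ for $m<j\le n$, where $R$ exceeds every possible difference among $X_1,\dots,X_m$. These items have the lowest scores and always rank last, in score order. They preserve the rank, condition (D) and the share guarantees. Playing $S$ amounts to playing $S\cap[m]$, and is uninformative if that set is empty. We may therefore ignore these items.

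### A.3 The hard family

**Lemma 8.** *Let $3\le m\le n$ and $\lambda\in(0,1]$. Let $x^\circ$ be a symmetric profile on $m$ items, of dimension $\rho$, in which every item wins every triple containing it with probability at least $\theta'$. For every $k$ and all sufficiently small $\epsilon$, the class $\mathcal L(\rho+2,(1-\lambda)\theta')$ requires $\Omega(\lambda mH)$ plays. If $\lambda=1$, no $x^\circ$ is needed and the bound holds for $\mathcal L(2,0)$.*

*Proof.* For $t\in[m]$, define

$$x^{(t)}_i=-i+(2m)^{2(i-t)-1}.$$

These vectors lie in the plane spanned by $(i)_{i\le m}$ and $((2m)^{2i})_{i\le m}$. The coordinates with $i\le t$ are negative and decreasing. Those with $i>t$ are positive and increasing. So $x^{(t)}$ induces the order

$$m\succ\dots\succ t+1\succ1\succ\dots\succ t.$$

Start from the symmetric mixture that gives weight $1-\lambda$ to $x^\circ$, weight $\lambda/4$ to each of $\pm x^{(m)}$, and a further $\lambda/(4m)$ to each of $\pm x^{(1)},\dots,\pm x^{(m)}$. Put $\kappa=2c\epsilon$, and assume $\kappa\le\lambda/(16m)$.

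*Instance $\nu_0$.* Move mass $\kappa$ from $-x^{(m)}$ to $x^{(m)}$, and set $\mu_i=-\epsilon i/m$. For $i<j$, item $i$ now beats $j$ with probability $1/2+\kappa$. So (D) holds.

*Instance $\nu_a$, for $2\le a\le m$.* Starting from $\nu_0$, move mass $2\kappa$ from $x^{(a)}$ to $x^{(a-1)}$, and reset $\mu_a=\epsilon$. The two orders differ only in that $a$ passes $1,\dots,a-1$. Thus $a$ beats every other item with probability $1/2+\kappa$, and all other duels are unchanged. Score gaps are at most $2\epsilon$, so (D) holds. Only $a$ is $\epsilon$-optimal.

All these instances have rank at most $\rho+2$, and every item has share at least $(1-\lambda)\theta'$.

Now let $|S|\ge2$. The vectors $x^{(a)}$ and $x^{(a-1)}$ select the same winner of $S$ unless $a=\max S$. In that case the winner changes from $\min S$ to $\max S$. Each of these two items wins with probability at least $\lambda/8$ in every instance, because of the mass on $\pm x^{(m)}$. The supports therefore agree, and

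$$\sum_a\mathrm{KL}(\nu_0^S\|\nu_a^S)\le\frac{2(2\kappa)^2}{\lambda/8}=\frac{256c^2\epsilon^2}{\lambda}.$$

Apply Lemma 7 with $|I|=m-1$. ∎

Theorem 1 is the case $m=n$, $\lambda=1$.

## B Proofs for Section 5.1

### B.1 Two geometric tools

**Haussler's theorem (1995).** Take a family of events of VC dimension at most $d$ in a probability space. If any two members have symmetric difference of probability at least $\beta\in(0,1]$, then the family has at most $p(\beta)=e(d+1)(2e/\beta)^d$ members.

Homogeneous open halfspaces in $\mathbb R^d$ have VC dimension $d$. So the theorem applies to the events $\{X_i>X_j\}$.

**Forster's theorem (2002).** Suppose $N\ge d$ and every $d$ of the vectors $v_1,\dots,v_N\in\mathbb R^d$ are linearly independent. Then there is an invertible matrix $G$ such that the unit vectors $\tilde v_j=Gv_j/\|Gv_j\|_2$ satisfy $\sum_j\tilde v_j\tilde v_j^\top=(N/d)I$.

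**Lemma 9.** *Let $N\ge d$. Let $f_1,\dots,f_N$ be the signs of almost surely nonzero linear functions of a random vector in $\mathbb R^d$. There is a fixed $N\times N$ orthogonal projection $P$, with all diagonal entries $d/N$, for which the following holds almost surely. If $y\in\mathbb R^N$ and $f_jy_j\ge\alpha\ge0$ for all $j$, then for every $q\ge1$,*

$$\alpha^q\le\frac dN\sum_j|(Py)_j|^q.$$

*Proof.* For each of the finitely many sign patterns of positive probability, choose a point $z\in\mathbb R^d$ that produces it. Perturb the coefficient vectors $v_j$ into general position without changing any sign at these points. Apply Forster's theorem and put $P_{ij}=(d/N)\langle\tilde v_i,\tilde v_j\rangle$. This is an orthogonal projection with diagonal $d/N$.

If $z$ is the point chosen for the pattern $f$, the vector $w_j=\langle\tilde v_j,G^{-\top}z\rangle$ has signs $f$ and satisfies $Pw=w$. Since $|P_{ij}|\le d/N$, we get $|w_j|\le(d/N)\|w\|_1$. Also

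$$\alpha\|w\|_1\le\langle w,y\rangle=\langle w,Py\rangle\le\sum_j|w_j|\,|(Py)_j|.$$

Apply Jensen's inequality with the weights $|w_j|/\|w\|_1$, each of which is at most $d/N$. ∎

### B.2 Proof of Lemma 3

**Copies.** A $(3,\eta)$-uniform set with $\eta<1/18$ either consists of copies of one item or contains no two copies. Otherwise it contains copies $i,i'$ and an item $j$ that is not their copy. Then

$$\tfrac12-\eta\le\Pr(j|\{i,j\})=\Pr(j|\{i,i',j\})\le\tfrac13+2\eta,$$

which is false.

Put $\eta=\eta_q<1/200$, and suppose for a contradiction that the set contains no two copies. Label its items $0,1,\dots,N$, where $N\ge100qd^{1+2/q}$.

**Moments.** Let $Y_j=\mathbf 1\{X_0>X_j\}$. For $T\subseteq[N]$, the expectation of $\prod_{j\in T}Y_j$ is $\Pr(0|T\cup\{0\})$. Win probabilities sum to one, so uniformity gives

$$\Big|\mathbb E\prod_{j\in T}Y_j-\frac1{|T|+1}\Big|\le|T|\eta\qquad(|T|\le q).\tag{1}$$

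For comparison, draw $U$ uniformly from $[0,1]$, and let $Y^*_1,\dots,Y^*_N$ be independent Bernoulli$(U)$ variables given $U$. Their corresponding moments are exactly $1/(|T|+1)$.

Suppose $b\in\mathbb R^N$ has coordinate sum zero and $\|b\|_2^2\le d/N$. Given $U$, the variable $\langle b,Y^*\rangle$ has mean zero. With $Y^{**}$ a conditionally independent copy of $Y^*$, Jensen's inequality gives

$$\mathbb E\langle b,Y^*\rangle^q\le\mathbb E\langle b,Y^*-Y^{**}\rangle^q\le(q-1)!!\,\|b\|_2^q\le(qd/N)^{q/2}.$$

The middle step holds because the differences are conditionally independent and symmetric, with even moments at most those of a standard Gaussian. Expanding the $q$-th power, and using (1) and $\|b\|_1\le\sqrt d$, we obtain

$$\mathbb E\langle b,Y\rangle^q\le(qd/N)^{q/2}+q\eta d^{q/2}.\tag{2}$$

**Contradiction.** Let $\bar Y$ be the average of the $Y_j$. Put $y=Y-\bar Y\mathbf 1$, $\alpha=\bar Y(1-\bar Y)$ and $f_j=\operatorname{sign}(X_0-X_j)$. Then $f_jy_j\ge\alpha$ for every $j$. By (1),

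$$\mathbb E\alpha=\frac1{N^2}\sum_{i\ne j}\mathbb E[Y_i(1-Y_j)]\ge\Big(1-\frac1N\Big)\Big(\frac16-3\eta\Big)\ge\frac17.$$

Take $P$ from Lemma 9. We have $(Py)_j=\langle b_j,Y\rangle$ with $b_j=(I-\mathbf 1\mathbf 1^\top/N)Pe_j$. This vector has coordinate sum zero, and $\|b_j\|_2^2\le P_{jj}=d/N$. Lemma 9 and (2) now yield

$$7^{-q}\le\mathbb E\alpha^q\le d\,(qd/N)^{q/2}+q\eta d^{1+q/2}\le10^{-q}+\tfrac13\,7^{-q}.$$

This is false for $q\ge2$. ∎

### B.3 Proof of Lemma 4

Write $s_{ij}=\operatorname{sign}(X_i-X_j)$. Define the distance between two signs to be the probability that they differ.

Item $i$ wins $\{i,j,l\}$ with probability $\mathbb E[(1+s_{ij})(1+s_{il})]/4$. This probability lies in $[\theta-\eta,\,1-2\theta+2\eta]$. Moreover, $|\mathbb Es_{ij}|\le2\eta$. Hence, for distinct $i,j,l\in B$,

$$4\theta-1-8\eta\le\mathbb E[s_{ij}s_{il}]\le3-8\theta+12\eta.\tag{3}$$

By Haussler's theorem, a maximal $\beta$-separated family of these signs has at most $p(\beta)$ members. Colour each sign by a nearest member. Signs of the same colour are then at distance less than $2\beta$. We call this a *$\beta$-colouring*.

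**(a)** Fix $i$. By the upper bound in (3), the signs $s_{ij}$ with $j\ne i$ are pairwise at distance at least $4\theta-1-6\eta\ge(4\theta-1)/2$. So $|B|\le1+p((4\theta-1)/2)=2^{O(r)}$.

**(b)** Take a $\beta$-colouring with $\beta=1/(32d^2)$. Put $L=2d^2$, and suppose $|B|\ge(p(\beta)+1)^L$.

Choose $i_1\in B$, and retain a largest set of other items $j$ for which $s_{i_1j}$ has a common colour. Choose $i_2$ from that set, and repeat. A set of size at least $(p(\beta)+1)^t$ leaves one of size at least $(p(\beta)+1)^{t-1}$. We therefore obtain items $i_1,\dots,i_{L+1}$ such that, for $a<b$, the colour of $s_{i_ai_b}$ depends only on $a$.

Let $f_a=s_{i_ai_{L+1}}$ for $a\le L$, and fix $a<b\le L$. Applying (3) at the item $i_{L+1}$ gives $\mathbb E[f_af_b]\ge-8\eta$. Applying it at $i_b$ gives $\mathbb E[s_{i_ai_b}f_b]\le8\eta$. Since $s_{i_ai_b}$ and $f_a$ have the same colour,

$$|\mathbb E[f_af_b]|\le8\eta+4\beta\le\frac3{8d^2}.$$

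So $C=\mathbb E[ff^\top]$ has operator norm at most $1+3L/(8d^2)=7/4$. Lemma 9, with $y=f$, $\alpha=1$ and $q=2$, gives

$$1\le\frac dL\operatorname{tr}(PC)\le\frac{d^2}L\cdot\frac74=\frac78.$$

This contradiction shows that $|B|<(p(\beta)+1)^{2d^2}=2^{O(r^3\log r)}$.

**(c)** Order $B$ arbitrarily and take a $(\theta/2)$-colouring. Let $\Gamma(i)$ be the set of colours of the signs $s_{il}$ with $l>i$.

For $j<i<l$, the lower bound in (3) puts $s_{ji}$ and $s_{il}$ at distance at least $2\theta-4\eta\ge\theta$. Thus, for $j<i$, the colour of $s_{ji}$ belongs to $\Gamma(j)$ but not to $\Gamma(i)$. The sets $\Gamma(i)$ are therefore distinct, and $|B|\le2^{p(\theta/2)}=2^{2^{O(r)}}$. ∎

### B.4 Proof of Theorem 2

**Parameters.** Take $\theta_3=\theta$ and $u=u_2=O(r^2)$. If $\theta=1/3$, take $\eta=\eta_2$ and $M=u$. Otherwise let $\eta$ be the smaller of $\eta_2$ and the tolerance in Lemma 4. In that case take $M=u\,m_\theta$, where $m_\theta$ is the bound of Lemma 4 rounded up.

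**Preprocessing.** There are at most $n$ iterations, each with at most $kM^k$ estimates. By Hoeffding's inequality and a union bound, all estimates are within $\eta/2$ of the truth with probability at least $1-\delta/2$. On this event we show that $A$ always contains a leader.

Step 2 cannot delete a leader, by (D) and the share guarantee. Suppose Step 2 does not apply. We first check that Step 3 finds a set.

- If $\theta=1/3$, then $Q=B$ passes its test.
- If $\theta<1/3$, then $B$ is $(\theta,\eta)$-balanced. By Lemma 4 it has at most $m_\theta$ classes of copies, so some class has at least $u$ members. Their true win probabilities among themselves are exactly $1/|S|$, so any $u$ of them pass the test.

Any set $Q$ that passes is $(3,\eta)$-uniform, so it consists of copies by Lemma 3. A copy of a leader is a leader. Hence Step 3 also leaves a leader in $A$.

The cost is $O(nM^3\eta^{-2}\ln(nM/\delta))$, which is within the stated additive term.

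**Knockout.** There remain $m\le\min\{n,M\}$ items. For round $\ell\ge1$, put

$$\epsilon_\ell=\frac\epsilon4\Big(\frac34\Big)^{\ell-1},\qquad\delta_\ell=\frac{\delta}{2^{\ell+1}}.$$

Pair the survivors, and play each pair $\lceil\ln(1/\delta_\ell)/(2c^2\epsilon_\ell^2)\rceil$ times. Keep each majority winner, breaking ties arbitrarily, and keep any unpaired item.

By (D) and Hoeffding's inequality, a fixed best survivor loses to an item worse by at least $\epsilon_\ell$ with probability at most $\delta_\ell$. So, with probability at least $1-\delta/2$, the best score falls in total by less than $\sum_{\ell\ge1}\epsilon_\ell=\epsilon$.

Round $\ell$ has at most $m/2^{\ell-1}$ pairs. The total cost is therefore

$$O\Big(\frac m{c^2\epsilon^2}\sum_{\ell\ge1}(8/9)^\ell\big(\ell+\ln(1/\delta)\big)\Big)=O(mH).\qquad∎$$

## C Proof of Theorem 5

Whenever a profile below has more than $n$ items, we retain $n$ of them.

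**Nearly orthogonal Gaussians.** Let $\rho=r-2$ and $\beta\in(0,1)$. There are $L=\lfloor e^{\beta^2\rho/4}\rfloor$ unit vectors $v_t\in\mathbb R^\rho$ with pairwise inner products in $[-\beta,\beta]$. Indeed, a pair of independent uniform vectors in $\{\pm\rho^{-1/2}\}^\rho$ fails this condition with probability at most $2e^{-\beta^2\rho/2}$, and a union bound applies.

Put $w_t=\langle v_t,g\rangle$ for a standard Gaussian $g$. Only the order and the signs of the coordinates of $w$ will matter. Replace $w$ by one representative of each such pattern, choosing opposite representatives for opposite patterns. This gives a symmetric profile of dimension at most $\rho$ with nonzero coordinates.

**Case $1/4<\theta<1/3$.** For $\beta<1/3$, the Gaussian differences $w_i-w_j$ and $w_i-w_l$ have correlation at least $(1-3\beta)/(2+2\beta)$. By the Gaussian quadrant formula, every item wins every triple containing it with probability at least

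$$\theta'=\frac14+\frac1{2\pi}\arcsin\frac{1-3\beta}{2+2\beta}.$$

This tends to $1/3$ as $\beta\to0$, so we can fix $\beta$ with $\theta'>\theta$. Apply Lemma 8 with $x^\circ=w$ and $\lambda=1-\theta/\theta'$. The profile has $L=2^{\Omega(r)}$ items.

**The lexicographic construction.** Let $w\in\mathbb R^L$ be any symmetric, finitely supported random vector with nonzero coordinates, and put $f_t=\operatorname{sign}(w_t)$. Index $2^L$ items by $b\in\{\pm1\}^L$, and define

$$x_b=\sum_{t=1}^L\xi^tb_tw_t.$$

For sufficiently small $\xi>0$, we have $\operatorname{sign}(x_b-x_{b'})=b_tf_t$, where $t$ is the first position at which $b$ and $b'$ differ. Since $x$ is a linear image of $w$, it is a symmetric profile whose dimension is at most that of $w$.

Suppose $b$ first differs from two opponents at positions $t$ and $t'$. It wins that triple with probability $1/2$ if $t=t'$. Otherwise it wins with probability

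$$\tfrac14\big(1+b_tb_{t'}\mathbb E[f_tf_{t'}]\big).\tag{4}$$

**Case $0<\theta<1/4$.** Use the Gaussian $w$ with $\beta=(1-4\theta)/2$. For $t\ne t'$,

$$|\mathbb E[f_tf_{t'}]|=\tfrac2\pi\,|\arcsin\langle v_t,v_{t'}\rangle|\le\beta.$$

By (4), every share is at least $\theta'=(1-\beta)/4>\theta$. Apply Lemma 8 with $x^\circ=x$ and $\lambda=1-\theta/\theta'$. The profile has $2^L=2^{2^{\Omega(r)}}$ items.

**Case $\theta=1/4$.** We use the tensor-power representation of Hadamard matrices, a known device in the sign-rank literature.

Let $z$ be uniform on the eight vectors $\pm(4e_j-\mathbf 1)\in\mathbb R^4$. They span three dimensions. Any two coordinates have the same sign in exactly half of them, so the coordinate signs are uncorrelated.

Let $h=\lfloor\log_3(r-1)\rfloor$, and let $w$ be the tensor product of $h$ independent copies of $z$. Its support spans at most $3^h\le r-1$ dimensions. Its $L=4^h\ge(r-1)^{\log_34}/4$ coordinate signs are pairwise uncorrelated. By (4), every share in the resulting profile $x$ is at least $1/4$.

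Let $\nu_0$ use this profile with $\mu=0$. For each item $a$, define $\nu_a$ as follows. Set $\mu=\epsilon e_a$. Independently of $x$, with probability $2c\epsilon$, add to $x_a$ a fixed constant large enough to put $a$ first.

The rank of $\nu_a$ is at most $r$. Item $a$ wins each duel with probability $1/2+c\epsilon$, all other duels are even, and the share of $a$ has not decreased. So all these instances lie in $\mathcal L(r,1/4)$, and only $a$ is $\epsilon$-optimal in $\nu_a$.

Let $|S|\le3$. The winner law is unchanged unless $a\in S$. If $a\in S$, each win probability changes by at most $2c\epsilon$ and remains at least $1/8$. Hence

$$\sum_a\mathrm{KL}(\nu_0^S\|\nu_a^S)\le3\cdot3\cdot8\,(2c\epsilon)^2.$$

Lemma 7 gives $\Omega(\min\{n,2^L\}H)$. ∎

## D Proof of Theorem 6

**General $q$.** Run Algorithm 1 on subsets of size at most $q+1$, with $\theta_s=1/s$, $M=u=u_q$ and $\eta=\eta_q$. When all estimates are accurate, Step 2 never deletes a leader. If Step 2 does not apply, then $Q=B$ passes the test in Step 3 and is $(q+1,\eta_q)$-uniform. It therefore consists of copies, by Lemma 3.

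The rest of Appendix B.4 is unchanged. The preprocessing takes $O(nM^{q+1}\eta^{-2}q\ln(nM/\delta))$ plays, and the knockout takes $O(MH)$.

**The case $k\ge r+2$.** Use subsets of size at most $d+1$, with $\theta_s=1/s$, $M=u=d+1$ and $\eta=4^{-d}(d+1)^{-2}$. It suffices to show that a $(d+1,\eta)$-uniform set of $d+1$ items consists of copies.

If it does not, then by the first paragraph of Appendix B.2 it contains no two copies. Label its items $0,\dots,d$, and define $Y$ and $Y^*$ as in that appendix. Now (1) holds for every $T\subseteq[d]$.

Under $Y^*$, a given pattern with $t$ ones has probability

$$\int_0^1v^t(1-v)^{d-t}\,dv=\frac1{(d+1)\binom dt}\ge\frac{2^{-d}}{d+1}.$$

By inclusion–exclusion, its probability under $Y$ differs from this by at most $2^dd\eta<2^{-d}/(d+1)$. So every sign pattern of $(X_0-X_j)_{j\le d}$ has positive probability.

These are $r+1$ affine functions on $\mathbb R^r$. Some nontrivial combination $\sum_j\omega_j(X_0-X_j)$ is therefore constant. After negating $\omega$ if necessary, the constant is at most zero. A sign pattern that agrees with $\omega$ on its support would make the combination positive, which is a contradiction.

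**Lower bound.** This is the standard Plackett–Luce argument (Saha and Gopalan, 2019; Ghoshal and Saha, 2022), carried out inside our class. Let $m=\min\{n,r+1\}$. Fix a vector in $\mathbb R^m$ with distinct coordinates summing to zero. Its permutations realize all orders and span at most $r$ dimensions.

In $\nu_0$, the order is uniform and $\mu=0$. In $\nu_a$, set $\mu=\epsilon e_a$ and draw the order from the Plackett–Luce law with weight $e^\tau$ on $a$ and weight one on every other item, where $\tau=5c\epsilon\le1/2$.

Item $a$ wins a duel with probability $e^\tau/(1+e^\tau)\ge1/2+\tau/5$. It wins any set of size $s$ containing it with probability at least $1/s$. All other duels are even, so the instances lie in $\mathcal F(r,k)$.

The divergence on $S$ is zero if $a\notin S$. If $a\in S$ and $|S|=s$, it equals

$$\ln\Big(1+\frac{e^\tau-1}s\Big)-\frac\tau s\le\frac{e^\tau-1-\tau}s\le\frac{\tau^2}s.$$

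Lemma 7 with $K=\tau^2$ gives $\Omega(mH)$. ∎
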